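# Multi-Agent Constrained Policy Optimisation: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2021) state that their sequential policy iteration for constrained Markov games never lowers the return and never violates a safety constraint. We give a short, self-contained proof of this guarantee, with a correction that cannot be avoided. The proof has two steps: subtracting two Bellman equations bounds the surrogate error for the reward and for every cost, and a single invariant carries these bounds through the agents' updates. The correction is needed because the statement as printed is false. The original proof replaces a joint cost advantage by its single-agent marginal, and we exhibit a three-state game in which both conclusions fail from a strictly feasible start. We prove both conclusions for the original algorithm when the two advantages agree. We also prove them in every game, once either the cost surrogate or the trust region radius is amended.

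## 1. Introduction

Trust region methods improve a policy by optimising a local surrogate of its return, with a penalty that covers the surrogate's error. In safe multi-agent reinforcement learning (MARL), the same device must also control costs, and one agent's update can change the costs paid by the others.

The main theorem of Gu et al. (2021, Section 4.1) concerns the policy iteration procedure behind *Multi-Agent Constrained Policy Optimisation* (MACPO). It asserts that the returns of the iterates are non-decreasing and that every iterate is feasible. With its citations unfolded, its proof has six ingredients:

1. the performance-difference identity;
2. a comparison of the state distributions of two policies;
3. an inequality between total variation and KL-divergence;
4. the multi-agent advantage decomposition;
5. a separate surrogate lemma for costs;
6. an analysis of the trust region radius, split between agents who have updated and agents who have not.

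The goal of this paper is to shorten that route. We keep the third ingredient and prove it in two lines. One subtraction of Bellman equations replaces the first, second and fifth. One invariant replaces the fourth and sixth. No result from the reinforcement learning literature is assumed, and Appendices A and B contain the whole argument.

**The theorem as printed cannot be proved, because it is false** (Proposition 5.1). The original cost surrogate omits the first-order effect of other agents' updates. Theorem 4.3 gives both conclusions for the unchanged algorithm under the identity that the original proof uses tacitly. The same proof gives both conclusions, with no such assumption and no error term, for two amended versions of the algorithm.

## 2. Related Work

Surrogate bounds for policy improvement go back to Kakade & Langford (2002). The second-order estimate in Lemma 4.2 is that of Schulman et al. (2015), who prove it by coupling and by perturbation theory, and who interpret the resulting update as minorisation-maximisation. Achiam (2016) and Achiam et al. (2017) obtain an averaged version by comparing state distributions.

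The closest precedents for our derivation work with value functions. Tomczak et al. (2019, Lemma 5) express the surrogate error exactly through the difference of two $Q$-functions, and Tang et al. (2020) expand that difference to all orders. Equation (A.3) below is a one-step form of their remainder identity. We claim neither the estimate nor the identity as new.

In MARL, the sequential objective and its improvement guarantee are due to Kuba et al. (2021). Reading sequential updates as block-coordinate ascent is also familiar; see, for example, Xie et al. (2026). Gu et al. (2021) added safety constraints. The later arguments of Aydeniz et al. (2024) and Du et al. (2025) follow theirs and likewise import the bound of Schulman et al. Our contributions are the reduction of the constrained theorem to one subtraction and one invariant, the counterexample, and the repairs. We know of no earlier report of the gap. Our statements about it concern the arXiv text of Gu et al. (2021).

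## 3. Problem Formulation

A constrained Markov game has agents $1,\dots,n$, states $s$, joint actions $a=(a^1,\dots,a^n)$, a transition kernel $\mathrm p$, an initial distribution $\rho^0$ and a discount factor $\gamma\in[0,1)$. The agents share a reward $R(s,a)$. Agent $i$ has costs $C^i_j(s,a^i)$ with thresholds $c^i_j$, for $1\le j\le m^i$. Joint policies are products $\pi(a|s)=\prod_i\pi^i(a^i|s)$.

Rewards and costs are bounded, and all functions and policies are measurable. The spaces need not be finite. We write $\|\cdot\|$ for the supremum norm, and set $0\cdot\infty=0$ and $\min\emptyset=+\infty$.

We treat rewards and costs alike. For a bounded function $f(s,a)$, let

$$Q_{f,\pi}(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V_{f,\pi}(s)=\mathbb E_{a\sim\pi}[Q_{f,\pi}(s,a)],$$

$$A_{f,\pi}=Q_{f,\pi}-V_{f,\pi},\qquad J_f(\pi)=\mathbb E_{s\sim\rho^0}[V_{f,\pi}(s)].$$

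Put $J=J_R$ and $J^i_j=J_{C^i_j}$. A joint policy $\pi$ is **feasible** if $J^i_j(\pi)\le c^i_j$ for all $i,j$. As in Kuba et al. (2021), $\rho_\pi=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t\in\cdot)$ is the unnormalised state occupancy.

Each cost has a **joint** advantage $A_{C^i_j,\pi}(s,a)$ and a **marginal** advantage

$$A^i_{j,\pi}(s,a^i)=\mathbb E_{a^{-i}\sim\pi^{-i}}\big[A_{C^i_j,\pi}(s,a)\big].$$

These differ in general. Although $C^i_j$ ignores the other agents' actions $a^{-i}$, the next state may depend on them.

Finally, for distinct agents $i_{1:h}=(i_1,\dots,i_h)$, let $Q^{i_{1:h}}_\pi(s,a^{i_{1:h}})$ be the average of $Q_{R,\pi}(s,a)$ when the remaining agents draw their actions from $\pi$.

## 4. Multi-Agent Constrained Policy Optimisation

We first state the surrogate estimate, then recall the algorithm, and then give its guarantee. Throughout, $\pi$ is the current joint policy and $\sigma$ is a candidate.

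### 4.1. One Estimate for Reward and Costs

**Definition 4.1.** Let $D^{\max}_{\rm KL}(\pi^i,\sigma^i)=\sup_sD_{\rm KL}\big(\pi^i(\cdot|s),\sigma^i(\cdot|s)\big)$. For a bounded function $B(s,a)$, set

$$D(\sigma)=\sum_{i=1}^nD^{\max}_{\rm KL}(\pi^i,\sigma^i),\qquad L[B](\sigma)=\mathbb E_{s\sim\rho_\pi,\,a\sim\sigma}[B(s,a)],\qquad \nu[B]=\frac{4\gamma\|B\|}{(1-\gamma)^2}.$$

**Lemma 4.2.** *Let $f$ be bounded and let $A=A_{f,\pi}$. Every joint policy $\sigma$ satisfies*

$$|J_f(\sigma)-J_f(\pi)|\le\frac{2\|A\|\sqrt{D(\sigma)}}{1-\gamma},\tag{1}$$

$$|J_f(\sigma)-J_f(\pi)-L[A](\sigma)|\le\nu[A]\,D(\sigma).\tag{2}$$

The proof is in Appendix A. When $f$ is a cost, the advantage in this lemma is the joint one.

### 4.2. Safe Multi-Agent Policy Iteration

Write $\nu=\nu[A_{R,\pi}]$ and $\nu^i_j=\nu[A^i_{j,\pi}]$, and define the penalised cost surrogate

$$U^i_j(\sigma)=J^i_j(\pi)+L[A^i_{j,\pi}](\sigma)+\nu^i_jD(\sigma).\tag{3}$$

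In this notation, the procedure of Gu et al. reads as follows.

> **Algorithm 1** (Gu et al., 2021). At iteration $k$, put $\pi=\sigma_0=\pi_k$ and draw an ordering $i_{1:n}$ of the agents. For $h=1,\dots,n$, let $\sigma_{h-1}[\tau]$ denote $\sigma_{h-1}$ with the policy of agent $i_h$ replaced by $\tau$, and do the following.
>
> 1. Compute the radius
> $$\delta^{i_h}=\min_{i\ne i_h}\ \min_j\ \frac{c^i_j-U^i_j(\sigma_{h-1})}{\nu^i_j}.$$
> 2. Call $\tau$ *admissible* if $D^{\max}_{\rm KL}(\pi^{i_h},\tau)\le\delta^{i_h}$ and $U^{i_h}_j(\sigma_{h-1}[\tau])\le c^{i_h}_j$ for all $j$.
> 3. Set $\sigma_h=\sigma_{h-1}[\tau]$, where $\tau$ maximises, among admissible policies,
> $$\mathbb E_{s\sim\rho_\pi,\,a\sim\sigma_{h-1}[\tau]}\Big[Q^{i_{1:h}}_\pi(s,a^{i_{1:h}})-Q^{i_{1:h-1}}_\pi(s,a^{i_{1:h-1}})\Big]-\nu D^{\max}_{\rm KL}(\pi^{i_h},\tau).$$
>
> The next iterate is $\pi_{k+1}=\sigma_n$.

A quotient $x/0$ is read as $+\infty$ if $x\ge0$, and as $-\infty$ otherwise. Sums over earlier agents follow the drawn ordering. In the constraint of agent $i_h$, the original pseudocode weights earlier agents' divergences by $\nu^{i_l}_j$, whereas the original proof uses $\nu^{i_h}_j$. We follow the proof; our counterexample applies to both readings.

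The original proof applies (2) with the marginal cost advantage in place of the joint one. This substitution is justified when

$$A_{C^i_j,\pi}(s,a)=A^i_{j,\pi}(s,a^i)\quad\text{for all }i,j,s,a.\tag{4}$$

For example, (4) holds if the transitions do not depend on $a^{-i}$ for any agent $i$ that has a cost. For general games, we consider two amendments.

- **Joint version.** Use $A_{C^i_j,\pi}$ in place of $A^i_{j,\pi}$, both in (3) and in $\nu^i_j$. Call $\tau$ admissible if $U^i_j(\sigma_{h-1}[\tau])\le c^i_j$ for all $i,j$. Under (4) this is exactly Algorithm 1, by Remark B.1.
- **Capped version.** Change only the radius, replacing $\delta^{i_h}$ by $\min\{\delta^{i_h},\,r-D(\sigma_{h-1})\}$, where
$$r=\min_{i,j}\bigg(\frac{(1-\gamma)\big(c^i_j-J^i_j(\pi)\big)}{2\|A_{C^i_j,\pi}\|}\bigg)^2.$$
No cap is applied if $r=\infty$.

The capped version keeps each agent's original surrogates. It is conservative near the boundary of the feasible set, since $r$ is quadratic in the slack.

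### 4.3. Monotonic Improvement and Safety

**Theorem 4.3.** *Let $\pi_0$ be feasible, and let $(\pi_k)_{k\ge0}$ be obtained, with any orderings of the agents, from one of the following:*

*(a) Algorithm 1, where (4) holds at each iterate;*

*(b) the joint version, in any constrained Markov game;*

*(c) the capped version, in any constrained Markov game.*

*Then, for all $k$, $i$ and $j$,*

$$J(\pi_{k+1})\ge J(\pi_k)\qquad\text{and}\qquad J^i_j(\pi_k)\le c^i_j.$$

*Moreover, even without (4), Algorithm 1 satisfies $J(\pi_{k+1})\ge J(\pi_k)$ whenever $\pi_k$ is feasible.*

The proof is in Appendix B. Feasibility of $\pi_0$ is necessary, as it is the case $k=0$ of the conclusion. Exact maximisation is not necessary: the proof only uses that each agent picks an admissible policy that scores at least as well as its current one.

## 5. A Counterexample

We now show that hypothesis (4) cannot simply be deleted from part (a).

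Take two agents with actions in $\{0,1\}$, and let $\gamma=1/2$. The game starts in a state $s_0$ and moves to one of two absorbing states $z_0,z_1$, namely $z_{a^2}$. Each agent has one cost, so we drop the index $j$.

| State | $R$ | $C^1$ | $C^2$ |
|---|---|---|---|
| $s_0$ | $a^1+a^2$ | $a^1$ | $a^2$ |
| $z_b$ | $0$ | $b$ | $0$ |

Let $\mathrm{kl}(x,x')$ be the KL-divergence between Bernoulli distributions with means $x$ and $x'$. The thresholds are $c^1=1+4\,\mathrm{kl}(0.5,0.51)$ and $c^2=10$.

**Proposition 5.1.** *In this game the uniform joint policy $\pi_0$ is strictly feasible, yet Algorithm 1 has an infinite run from $\pi_0$ with $J^1(\pi_1)>c^1$ and $J(\pi_2)<J(\pi_1)$.*

The proof is in Appendix C. When agent 2 raises its probability of action 1 by $t$, the cost of agent 1 rises by $t$, while the surrogate (3) charges only a KL term of order $t^2$. Hence no larger finite penalty coefficient would turn (3) into an upper bound on the cost.

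## 6. Conclusion

Safe multi-agent policy iteration is coordinate ascent of one function over one set. The function is a lower bound on the gain in return, by a subtraction of two Bellman equations. The same subtraction shows that the set contains only feasible policies, provided that it accounts for each agent's effect on the others' costs. The original set need not do so, and either joint cost advantages or a smaller radius restores the full guarantee. These results concern the exact iteration and make no claim about the empirical performance of MACPO.

## Appendix A. Proof of the Preliminary Result

*Proof of Lemma 4.2.* Write $D=D(\sigma)$, and define

$$(\sigma u)(s)=\mathbb E_{a\sim\sigma(\cdot|s)}[u(s,a)],\qquad (Pw)(s,a)=\mathbb E_{s'\sim\mathrm p(\cdot|s,a)}[w(s')],$$

with $\pi u$ defined likewise. These averaging operators do not increase the supremum norm.

Fix a state, and let $p,q$ be densities of $\pi(\cdot|s),\sigma(\cdot|s)$ with respect to a common measure. The Cauchy–Schwarz inequality, the bound $1-x\le-\log x$, and additivity of KL-divergence over products give

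$$\Big(\int|p-q|\Big)^2\le\int(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le8\,\mathbb E_p\Big[1-\sqrt{q/p}\Big]\le4D_{\rm KL}(p,q)\le4D.$$

Hence, for every bounded $u$,

$$\|(\sigma-\pi)u\|\le2\sqrt D\,\|u\|.\tag{A.1}$$

Let $\Delta=V_{f,\sigma}-V_{f,\pi}$ and $\ell=\sum_{t\ge0}(\gamma\pi P)^t\sigma A$. Both are bounded, and their $\rho^0$-averages are $J_f(\sigma)-J_f(\pi)$ and $L[A](\sigma)$ respectively. Since $\Delta=\sigma A+\sigma(Q_{f,\sigma}-Q_{f,\pi})$ and $Q_{f,\sigma}-Q_{f,\pi}=\gamma P\Delta$, they satisfy Bellman equations with the same first term:

$$\Delta=\sigma A+\gamma\,\sigma P\Delta,\qquad \ell=\sigma A+\gamma\,\pi P\ell.\tag{A.2}$$

Subtracting,

$$\Delta-\ell=\gamma(\sigma-\pi)P\Delta+\gamma\,\pi P(\Delta-\ell).\tag{A.3}$$

As $\pi A=0$, we have $\sigma A=(\sigma-\pi)A$. Taking norms in the first equation of (A.2) and in (A.3), and using (A.1), we obtain

$$(1-\gamma)\|\Delta\|\le2\sqrt D\,\|A\|,\qquad(1-\gamma)\|\Delta-\ell\|\le2\gamma\sqrt D\,\|\Delta\|.$$

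The first inequality gives (1). Substituting it into the second gives (2). ∎

## Appendix B. Results for Algorithm 1

**Remark B.1.** For the current policy $\pi$, define

$$F(\sigma)=L[A_{R,\pi}](\sigma)-\nu D(\sigma),\qquad K=\{\sigma:\ U^i_j(\sigma)\le c^i_j\ \text{for all }i,j\}.$$

In the capped version, add the condition $D(\sigma)\le r$ to $K$. Suppose that $F$ and all $U^i_j$ are finite at $\sigma_{h-1}$. Then, in every version, *agent $i_h$ maximises $F(\sigma_{h-1}[\tau])$ subject to $\sigma_{h-1}[\tau]\in K$.*

Indeed, agents who have not yet updated still play $\pi$. The two $Q$-terms in step 3 therefore average $Q_{R,\pi}$ under $\sigma_{h-1}[\tau]$ and under $\sigma_{h-1}$ respectively, so the objective is $F(\sigma_{h-1}[\tau])-F(\sigma_{h-1})$.

In the joint version, admissibility is membership of $K$ by definition. With marginal advantages, for $i\ne i_h$ we have

$$U^i_j(\sigma_{h-1}[\tau])=U^i_j(\sigma_{h-1})+\nu^i_jD^{\max}_{\rm KL}(\pi^{i_h},\tau).$$

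So the radius condition says exactly that $U^i_j(\sigma_{h-1}[\tau])\le c^i_j$ for all $i\ne i_h$ and all $j$. Step 2 imposes the same inequalities for $i=i_h$, and the cap says that $D(\sigma_{h-1}[\tau])\le r$.

*Proof of Theorem 4.3.* Suppose that $\pi=\pi_k$ is feasible. We claim that

$$\sigma_h\in K\quad\text{and}\quad F(\sigma_h)\ge0\qquad\text{for }h=0,\dots,n.$$

Advantages have mean zero under $\pi$, so $F(\pi)=0$ and $U^i_j(\pi)=J^i_j(\pi)\le c^i_j$. With $D(\pi)=0$, this gives the case $h=0$. The claim passes from $h-1$ to $h$ by Remark B.1, because the choice $\tau=\pi^{i_h}$ reproduces $\sigma_{h-1}$.

Now take $h=n$, so that $\sigma_n=\pi_{k+1}$. By (2) with $f=R$,

$$J(\pi_{k+1})-J(\pi_k)\ge F(\sigma_n)\ge0.$$

We have not used (4), so this also proves the last assertion of the theorem.

In cases (a) and (b), $U^i_j$ is built from the joint cost advantage, and (2) with $f=C^i_j$ gives

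$$J^i_j(\pi_{k+1})\le U^i_j(\sigma_n)\le c^i_j.$$

In case (c), inequality (1) and $D(\sigma_n)\le r$ give $J^i_j(\pi_{k+1})\le c^i_j$. Thus $\pi_{k+1}$ is feasible, and induction on $k$ completes the proof. ∎

## Appendix C. Verification of the Counterexample

*Proof of Proposition 5.1.* We use two elementary facts, the first of which follows from $\log t\le t-1$:

$$\mathrm{kl}(x,x')\le\frac{(x'-x)^2}{x'(1-x')},\qquad\frac{\partial}{\partial x'}\mathrm{kl}(x,x')=\frac{x'-x}{x'(1-x')}.$$

In particular, $1<c^1<1.002$.

Let $x,y$ be the probabilities that agents 1 and 2 play action 1 at $s_0$ under $\pi$, and let $x',y'$ be those under $\sigma$. Since $\sum_{t\ge1}2^{-t}=1$,

$$J(\pi)=J^1(\pi)=x+y,\qquad J^2(\pi)=y.$$

So $\pi_0$ is strictly feasible. All advantages vanish outside $s_0$, and $\rho_\pi(s_0)=1$. Therefore

$$\nu=8\max\{x+y,\,2-x-y\},\qquad\nu^1=8\max\{x,1-x\},\qquad\nu^2=8\max\{y,1-y\},$$

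$$F=x'+y'-x-y-\nu D,\qquad U^1=x'+y+\nu^1D,\qquad U^2=y'+\nu^2D.$$

We describe the updates through Remark B.1. Changing a policy at an absorbing state can only increase $D$, so we choose maximisers that leave those states alone. Then $D=\mathrm{kl}(x,x')+\mathrm{kl}(y,y')$. Also, $U^1\le c^1$ implies $D<1/2$ and hence $U^2\le5$, so the second constraint can be ignored.

*Iteration 0, with ordering $(2,1)$.* Here $x=y=0.5$, $\nu=8$ and $\nu^1=\nu^2=4$. The admissible choices of agent 2 are those with $\mathrm{kl}(0.5,y')\le\mathrm{kl}(0.5,0.51)$, that is, $y'\in[0.49,0.51]$. On this interval its objective has derivative at least $1-0.08/0.24>0$, so it chooses $y'=0.51$.

The constraint on agent 1 then becomes $x'+4\,\mathrm{kl}(0.5,x')\le0.5$. This forces $x'\le0.5$, and the best such choice is $x'=0.5$. Hence

$$J(\pi_1)=J^1(\pi_1)=1.01>c^1.$$

*Later iterations, with ordering $(1,2)$.* Suppose that $y=0.51$ and $x\in[0.48,0.5]$, as holds for $\pi_1$. Then $\nu<9$ and $\nu^1<5$. Agent 1 must satisfy

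$$U^1=x'+0.51+\nu^1\,\mathrm{kl}(x,x')\le c^1.$$

This holds strictly at $x'=0.48$, where $U^1<0.99+5(0.002)=1$. It fails for every $x'\ge0.5$.

The objective of agent 1 is increasing on $(0,0.5]$: its derivative is at least $1$ for $x'\le x$, and at least $1-9(0.02)/0.24>0$ for $x\le x'\le0.5$. So agent 1 chooses the largest admissible $x'$, which lies in $(0.48,0.5)$ and satisfies $U^1=c^1$. The radius of agent 2 is then zero, and $y$ stays at $0.51$.

The supposition therefore holds at the next iterate, and the run continues indefinitely. At iteration 1, the constraint on agent 1 gives

$$J(\pi_2)=x'+0.51\le c^1<1.01=J(\pi_1).$$

Finally, the alternative reading of the pseudocode noted in Section 4.2 affects only the second mover's own constraint. At iteration 0 it changes nothing, since $\nu^1=\nu^2$. At later iterations the second mover is agent 2, whose constraint is slack under either reading. ∎
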